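# Sharp Worst-Case Input Uncertainty for Multiscale Simulation Horizons via Square-Root Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Lam and Liu inflate the Kolmogorov–Smirnov band so that it covers a simulation output distribution despite noise from $n$ input data and $R$ runs. We ask how much inflation is unavoidable. We consider black-box models with a prescribed tail bound on the run length, and assume that the half moment of this bound is spread over many scales, as it is for busy periods in heavy traffic. Over all adaptive procedures, the minimax fixed half-width of an interval for one value of the distribution function is asymptotically
$$\tfrac12 z_{1-\alpha/2}\sqrt{1/R+\nu^2\ell_n^2/n}.$$
Here $\ell_n$ is the half moment with run lengths truncated at $n$, and $\nu=1.3069\ldots$ is Davis's constant for stopped Brownian motion. For simultaneous bands, the normal quantile increases by at most an amount that vanishes as $\alpha\to0$. The least favorable model is a mixture of repeated significance tests. If the run length cannot react to the uncertain inputs, $\nu$ becomes $\sqrt{2/\pi}$.

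***Keywords—*** input uncertainty, confidence band, minimax constant, stopping time

## 1 Introduction

A simulation driven by estimated input distributions has two sources of error: the finite input data and the finite number of runs. Methods that account for both include resampling (Barton and Schruben 2001), the delta method and variance bootstrap (Cheng and Holland 1997), empirical likelihood (Lam and Qian 2017) and subsampling (Lam and Qian 2022). Chen, Lam and Liu (2024) treat the whole output distribution function. For runs of fixed length, they show that the Brownian bridge in the Kolmogorov–Smirnov (KS) limit must be supplemented by an independent Gaussian process.

These results analyze particular procedures. The closest optimality result we know is that of He and Lam (2024), which concerns intervals built from a fixed number of evaluations of an estimator. Random run lengths appear in work on compound distributions (Pitts 1994) and are related to infinite-order U-statistics (Frees 1989; Heilig and Nolan 2001), where the emphasis is on limit theorems. We know of no published exact minimax constant that covers both noises and arbitrary adaptive use of the simulator.

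We obtain such a constant when run lengths are spread over many scales (Assumption 1). In the worst case, the Monte Carlo variance $1/(4R)$ and an input variance $\nu^2\ell_n^2/(4n)$ add, and no design reduces their sum. The constant is exact at every confidence level for intervals, and in the limit of high confidence for bands. When repeated draws of a data point are rare, the estimator of Chen, Lam and Liu attains it and so cannot be improved. The order $\ell_n/\sqrt n$ is the one suggested by the inequalities of Burkholder and Gundy (1970). Our concern is the constant.

The proof has two main components. The first is an inequality for stopped random walks. Davis (1976) proved that $\nu$ is the best constant in $\mathbb E|B_\tau|\le\nu\,\mathbb E\sqrt\tau$ for Brownian motion. For martingales with jumps, with $\tau$ replaced by the predictable variation, the best constant is $\sqrt2$ (Wang 1991). We show that i.i.d. increments restore $\nu$, up to a remainder that does not depend on their distribution. This uniformity matters because a nonparametric input can be perturbed in arbitrarily heavy-tailed directions.

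The second component is a least favorable model. We start the square-root boundary test of Breiman (1967) and Shepp (1967) from its quasi-stationary distribution, which makes its duration exactly Pareto. We then pack rescaled copies of it under the prescribed tail.

Section 2 formulates the problem and Section 3 states the results. Section 4 develops the main tools, and Section 5 discusses what remains open. Proofs are in the Appendix.

**Notations.** $\|\cdot\|$ is the supremum norm and $\|\cdot\|_p$ is the $L^p$ norm. $\Phi$ is the standard normal distribution function and $z_q=\Phi^{-1}(q)$. $C$ denotes an absolute constant that may change between occurrences.

## 2 From Finite to Multiscale Horizons

### 2.1 The Inflated KS Band

Let $X(1),X(2),\ldots$ be i.i.d. from an unknown distribution $P$, of which we have $n$ observations. Suppose $Y=h(X(1),\ldots,X(T))$ has a continuous distribution function $Q$. Chen, Lam and Liu estimate $Q$ by the empirical distribution of $R$ runs that sample the data with replacement. If $T$ is fixed and $R/n\to\gamma^2\in(0,\infty)$, then $\sqrt R$ times the supremum error converges in law to $\|\gamma\mathbb G+BB\circ Q\|$. Here $BB$ is a Brownian bridge, and $\mathbb G$ is an independent centered Gaussian process with
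$$\operatorname{Var}\mathbb G(t)=\|IF_t\|_2^2,\qquad IF_t(x)=\sum_{k=1}^T\big[\mathbb P(Y\le t\mid X(k)=x)-Q(t)\big].\tag{1}$$

### 2.2 Random Horizons and the Minimax Problem

We allow a model to use internal randomness $\omega$, independent of its inputs. It reads inputs until a stopping time $\tau\ge1$ of $\mathcal F_k=\sigma(\omega,X(1),\ldots,X(k))$, and returns an $\mathcal F_\tau$-measurable output $Y$.

Let $H_n(x)=\mathbb P(\bar\tau_n>x)$ be the tail of a positive integer-valued variable. The class $\mathcal M_n$ consists of all pairs of a model and an input distribution such that $Q$ is continuous and $\mathbb P(\tau>x)\le H_n(x)$ for all $x$. Define
$$A_n(v)=e^{v/2}H_n(e^v)\,I(e^v<n),\qquad \ell_n=\mathbb E\sqrt{\bar\tau_n\wedge n}=\frac12\int_{\mathbb R}A_n(v)\,dv .$$
Thus $A_n(v)$ measures what run lengths near $e^v$ contribute to $\ell_n$.

**Assumption 1 (Multiscale horizon).** For every $L>0$,
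$$\int_{\mathbb R}\ \inf_{[v,v+L]}A_n\;dv\ \sim\ \int_{\mathbb R}A_n(v)\,dv\qquad(n\to\infty).$$

The assumption holds in the following cases.

* $H_n$ is a fixed tail that is regularly varying with index $-1/2$ and has an infinite half moment. This follows from the uniform convergence theorem and Karamata's theorem.
* $H_n(k)=\min\{1,\sqrt{k_0/k}\}\,I(k<T_n)$ at integers $k\ge1$, with $k_0\ge1$ fixed and $T_n\to\infty$. These are finite-horizon models with early termination, and $\ell_n\sim\frac12\sqrt{k_0}\log(T_n\wedge n)$.
* $\bar\tau_n$ is the number served in an M/M/1 busy period with load $\rho_n\uparrow1$. At load one its tail is asymptotic to $(\pi k)^{-1/2}$. At load $\rho$, the mass at $k$ is multiplied by $\frac{1+\rho}{2\rho}\{1-(\frac{1-\rho}{1+\rho})^2\}^k$. Hence $\ell_n\sim\log(n\wedge(1-\rho_n)^{-2})/(2\sqrt\pi)$.

A *procedure* knows $H_n$, receives the $n$ observations, and makes $R$ runs of the unknown model. It may feed any values to a run, choose them adaptively, and abort the run. It observes $\tau$ and $Y$ for completed runs. Each run has a fresh $\omega$ that the procedure neither sees nor controls. We also allow $R=\infty$, meaning that the model is known.

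Let $w_n^{\rm int}(\alpha)$ be the infimum of the numbers $w$ for which some procedure returns $\tilde Q$ with
$$\mathbb P(|\tilde Q(t)-Q(t)|\le w)\ge1-\alpha\quad\text{for every }t\text{ and every member of }\mathcal M_n.$$
Define $w_n^{\rm band}(\alpha)$ in the same way using the event $\{\|\tilde Q-Q\|\le w\}$.

Inputs may be vectors. The minimax results therefore also cover several input streams, with one draw from each per step and $n=\min_i n_i$. The upper bounds use the first $n$ observations of each stream, and the lower bounds perturb only a smallest stream.

## 3 Worst-Case Inflation

### 3.1 Main Idea

Perturb $P$ along a score $\varphi$ with mean zero and variance one, and put $S_k=\sum_{j\le k}\varphi(X(j))$. For bounded $\tau$, the derivative of $Q(t)$ is $\mathbb E[S_\tau;Y\le t]$. Its largest value over outputs is $\frac12\mathbb E|S_\tau|$. Finding the worst model is thus an optimal stopping problem.

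If $\tau$ is large and independent of the walk, $\mathbb E|S_\tau|$ is about $\sqrt{2/\pi}\,\mathbb E\sqrt\tau$. A model does better by stopping when $|S_k|$ reaches $c\sqrt k$, but raising $c$ makes the tail of $\tau$ heavier. The tail exponent is $1/2$ when $c$ is the positive zero $\nu=1.3069\ldots$ of the even concave function
$$\psi(z)=e^{z^2/2}-z\int_0^ze^{y^2/2}\,dy,\qquad \psi''-z\psi'=-\psi .\tag{2}$$
Jumps of size about $\sqrt k$ can improve on Brownian motion near time $k$. However, one score has only unit variance to distribute among all scales. Under Assumption 1 this gain is negligible.

### 3.2 Main Theoretical Guarantees

Let $\hat Q$ be the empirical distribution of $R$ *shuffled runs*. Each reads an independent uniform permutation of the data, and returns $+\infty$ if it needs more than $n$ values. Let $U$ be the distribution function of one such run given the data. For $R=\infty$, take $\hat Q=U$. Set
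$$s_n=\frac12\sqrt{\frac1R+\frac{\nu^2\ell_n^2}{n}} .$$

**Theorem 1.** *Suppose Assumption 1 holds and $R=R_n\to\infty$, with $R=\infty$ allowed. For every $\alpha\in(0,1)$,*
$$\lim_n\frac{w_n^{\rm int}(\alpha)}{s_n}=z_{1-\alpha/2},$$
$$z_{1-\alpha/2}\le\liminf_n\frac{w_n^{\rm band}(\alpha)}{s_n}\le\limsup_n\frac{w_n^{\rm band}(\alpha)}{s_n}\le z_{1-\alpha/2}+\epsilon(\alpha).$$
*The finite quantity $\epsilon(\alpha)$ depends only on $\alpha$ and tends to zero as $\alpha\to0$. The estimator $\hat Q$ attains both upper bounds.*

The worst-case standard error without input uncertainty is $1/(2\sqrt R)$. The unavoidable inflation factor is therefore $(1+\nu^2\ell_n^2R/n)^{1/2}$.

**Theorem 2.** *Restrict $\mathcal M_n$ to models in which $\tau$ is a function of $\omega$ alone. Under the same assumptions, Theorem 1 holds with $\nu$ replaced by $\sqrt{2/\pi}$.*

Feedback from the inputs to the run length thus multiplies the worst-case input variance by $\pi\nu^2/2\approx2.68$.

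**Corollary 1.** *If also $\mathbb E\min\{1,\bar\tau_n^2/n\}=o(s_n)$, then the with-replacement estimator of Chen, Lam and Liu attains the upper bounds in Theorems 1 and 2.*

For example, the condition holds in the second case above when $T_n=O(n^{1/3})$. Our last theorem concerns $\mathbb G$ itself and does not need Assumption 1.

**Theorem 3.** *Suppose the output of a model in Section 2.1 is determined at a stopping time $1\le\tau\le T$. Then*
$$\sup_t\sqrt{\operatorname{Var}\mathbb G(t)}\le\frac\nu2\,\mathbb E\sqrt\tau+4\max_k\sqrt k\,\mathbb P(\tau\ge k).$$
*No smaller coefficient than $\nu/2$ works for all $T$ and all models, whatever constant replaces $4$.*

## 4 Main Technical Developments

### 4.1 Stopped Random Walks

**Proposition 1.** *Let $S_k=\xi_1+\cdots+\xi_k$, where the $\xi_k$ are identically distributed with mean zero and variance one, and $\xi_k$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$. Let $\tau\ge1$ be a bounded stopping time and $a=\max_k\sqrt k\,\mathbb P(\tau\ge k)$. Then*
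$$\mathbb E|S_\tau|\le\nu\,\mathbb E\sqrt\tau+8a.$$
*If $\tau$ is independent of the walk, then $\mathbb E|S_\tau|\le\sqrt{2/\pi}\,\mathbb E\sqrt\tau+Ca$.*

The next lemma shows that the remainder is negligible and supplies a truncation level. Put
$$a_n=\sup_vA_n(v),\qquad r_n=\ell_n/\sqrt n,\qquad b=\lceil na_n/\ell_n\rceil .$$

**Lemma 1.** *Under Assumption 1, $a_n=o(\ell_n)$ and $r_n\to0$. Moreover,*
$$\ell_n\le b=o(n),\qquad H_n(b)=o(r_n),\qquad a_n\log(n/b)=o(\ell_n).$$

### 4.2 The Least Favorable Model

Let $Z$ have density proportional to $e^{-z^2/2}\psi(z)$ on $(-\nu,\nu)$. Let $(W_t)_{t\ge1}$ be a Brownian motion with drift $\theta$, started from $W_1=Z$. For $\Lambda>0$, define
$$\sigma=\inf\{t\ge1:|W_t|\ge\nu\sqrt t\},\qquad\sigma_\Lambda=\sigma\wedge e^\Lambda,\qquad p(\theta)=\mathbb P_\theta(W_{\sigma_\Lambda}>0).$$

**Lemma 2.** *We have $\mathbb P_0(\sigma>t)=t^{-1/2}$ for $t\ge1$. As $\theta\to0$, $\sqrt t\,\mathbb P_\theta(\sigma>t)\to1$ uniformly on $[1,e^\Lambda]$. Also $p(0)=1/2$ and $p'(0)\ge\frac\nu2(\frac\Lambda2-1)$.*

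A simulation with $N(\theta,1)$ inputs can perform this test at any scale $x>0$. It interpolates the partial sums of its inputs by internal Brownian bridges, obtaining a Brownian motion $B$ with drift $\theta$. It then uses
$$W_t=Z+(B_{xt}-B_x)/\sqrt x,$$
which has drift $\theta\sqrt x$, and stops at step $\lceil x\sigma_\Lambda\rceil$. Its output is uniform on $(-1,0)$ if $W_{\sigma_\Lambda}>0$, and uniform on $(0,1)$ otherwise.

We now mix over scales. Fix $L\ge16$ and set
$$\Lambda=L-\sqrt L,\qquad\delta=e^{-\sqrt L/2},\qquad\mu(v)=\inf_{[v,v+L]}A_n .$$
Call $v$ *usable* if $\mu(v)>0$, $A_n(v+L)\le2\mu(v)$ and $e^{v+L}\le b$. Usable points form a bounded set. By averaging over shifts, some translate of $L\mathbb Z$ has usable points $v_1<v_2<\cdots$ satisfying
$$\sum_j\mu(v_j)\ge\frac1L\int_{\rm usable}\mu(v)\,dv.\tag{3}$$
With probability $\pi_j$, the model performs the test at scale $x_j$, where
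$$x_j=e^{v_j+\sqrt L},\qquad\pi_j=\frac{\mu(v_j)}{(1+3\delta)\sqrt{x_j}} .$$
With the remaining probability $\pi_0$ it stops at step one. An internal coin then makes the output uniform on $(-1,0)$ with probability $1/2+\eta$, and uniform on $(0,1)$ otherwise.

**Proposition 2.** *Suppose Assumption 1 holds, $\theta=O(n^{-1/2})$ and $|\eta|\le1/2$. For large $n$ we have $\pi_0\ge1-2\delta$, the model with input $N(\theta,1)$ belongs to $\mathcal M_n$, and*
$$Q(0)=\tfrac12+\pi_0\eta+(c_L+o(1))\,\theta\ell_n .$$
*Here $c_L>0$ depends only on $L$, and $\liminf_{L\to\infty}c_L\ge\nu/2$.*

Rare long runs carry the input sensitivity, while the short runs carry almost all of the Monte Carlo variance. This is why one model can nearly maximize both.

### 4.3 Gaussian Approximation of the Estimator

Suppose Assumption 1 holds, and take a member of $\mathcal M_n$ with $n$ large. Put $\tau'=\tau\wedge b$. Let $Y'=Y$ if $\tau\le b$, and $Y'=\infty$ otherwise. Write $Q^b(t)=\mathbb P(Y'\le t)$, and define $IF_t$ by (1) with $(Y',Q^b,b)$ in place of $(Y,Q,T)$. The measure
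$$\lambda(I)=\mathbb E[\sqrt{\tau'};Y'\in I]/\ell_n$$
on $\mathbb R$ is atomless and has mass at most one.

**Lemma 3.** *For $t'<t$,*
$$\|IF_t\|_2\le\frac\nu2\ell_n+4a_n,\qquad\|IF_t-IF_{t'}\|_2^2\le2\ell_n^2\,\lambda(t',t],\qquad|IF_t|\le\sqrt b\,\ell_n .$$
*If $\tau$ depends only on $\omega$, then $\|IF_t\|_2\le\frac12\sqrt{2/\pi}\,\ell_n+Ca_n$.*

For $N\ge b$ observations, let $U_N^b(t)$ be the conditional probability of $\{Y'\le t\}$ in a shuffled run. This is a U-statistic of order $b$ with mean $Q^b(t)$. Given a grid $-\infty=t_0\le\cdots\le t_J=\infty$, write
$$\|f\|_*=\max_j\sup_{t_{j-1}<t\le t_j}|f(t)-f(t_{j-1})|.$$

**Lemma 4.** *If every grid cell has $\lambda$-mass at most $2/J$ and $N\ge b\max\{8,J\}$, then*
$$\big\|\,\|U_N^b-Q^b\|_*\big\|_2\le CJ^{-1/4}\ell_n/\sqrt N .$$

The proof combines randomized truncation, as in Rhee and Glynn (2015), with the exchangeability of runs completed within a budget, as in Glynn and Heidelberger (1990).

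**Proposition 3.** *Under the assumptions of Theorem 1,*
$$\limsup_n\sup_{\mathcal M_n}\sup_t\mathbb P(|\hat Q(t)-Q(t)|>xs_n)\le2(1-\Phi(x))\qquad(x>0),$$
$$\limsup_n\sup_{\mathcal M_n}\mathbb P(\|\hat Q-Q\|>xs_n)\le Cx^2e^{-x^2/2}\qquad(x>1).$$
*The same bounds hold in the setting of Theorem 2.*

## 5 Conclusion and Discussion

For multiscale horizons, worst-case input uncertainty is governed by Davis's constant, and adaptive use of the simulator does not reduce it. The statement concerns the worst model under a given run-length bound. A particular queue may admit a narrower band.

Assumption 1 cannot simply be dropped. If the horizon is a constant $T$ and $RT\le n$, runs on disjoint data need no inflation at all. Two questions remain open. We have not found the exact band constant at a fixed $\alpha$, and we do not know whether the term $8a$ in Proposition 1 can be removed.

## References

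Barton, R. R. and Schruben, L. W. (2001). Resampling methods for input modeling. *Proc. Winter Simulation Conference*.

Breiman, L. (1967). First exit times from a square root boundary. *Proc. Fifth Berkeley Symposium* 2.

Burkholder, D. L. and Gundy, R. F. (1970). Extrapolation and interpolation of quasi-linear operators on martingales. *Acta Math.* 124.

Chen, M., Lam, H. and Liu, Z. (2024). Quantifying distributional input uncertainty via inflated Kolmogorov–Smirnov confidence band. arXiv:2403.09877.

Cheng, R. C. H. and Holland, W. (1997). Sensitivity of computer simulation experiments to errors in input data. *J. Stat. Comput. Simul.* 57.

Davis, B. (1976). On the $L^p$ norms of stochastic integrals and other martingales. *Duke Math. J.* 43.

Frees, E. W. (1989). Infinite order U-statistics. *Scand. J. Statist.* 16.

Glynn, P. W. and Heidelberger, P. (1990). Bias properties of budget constrained simulations. *Oper. Res.* 38.

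Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *Ann. Probab.* 38.

He, S. and Lam, H. (2024). Statistically optimal uncertainty quantification for expensive black-box models. arXiv:2408.05887.

Heilig, C. and Nolan, D. (2001). Limit theorems for the infinite-degree U-process. *Statist. Sinica* 11.

Lam, H. and Qian, H. (2017). Optimization-based quantification of simulation input uncertainty via empirical likelihood. arXiv:1707.05917.

Lam, H. and Qian, H. (2022). Subsampling to enhance efficiency in input uncertainty quantification. *Oper. Res.* 70.

Pitts, S. M. (1994). Nonparametric estimation of compound distributions with applications in insurance. *Ann. Inst. Statist. Math.* 46.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.

Shepp, L. A. (1967). A first passage problem for the Wiener process. *Ann. Math. Statist.* 38.

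van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, G. (1991). Sharp inequalities for the conditional square function of a martingale. *Ann. Probab.* 19.

## Appendix A Proofs

### A.1 Proofs of Results in Section 4.1

**Proof of Proposition 1.** We use Davis's special function. Put $\kappa=\nu e^{-\nu^2/2}=0.556\ldots$ and
$$u(z)=\begin{cases}-\kappa\psi(z),&|z|\le\nu,\\ |z|-\nu,&|z|>\nu,\end{cases}\qquad g(z)=\kappa e^{(z^2\wedge\nu^2)/2}.$$
Since $\psi(\nu)=0$, we have $\kappa\int_0^\nu e^{y^2/2}dy=1$. Hence $u$ is continuously differentiable, convex and 1-Lipschitz. It satisfies
$$u(z)\ge|z|-\nu,\qquad u-zu'=-g,\qquad u''\le g\ \text{ a.e.}$$

The function $g$ has Lipschitz constant $\nu^2<2$. The remainder $u(z+w)-u(z)-wu'(z)$ is therefore at most $g(z)w^2/2+|w|^3/3$. It is also at most $2|w|$, which is less than $g(z)w^2/2$ when $|w|>8$, because $g>1/2$. Thus
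$$u(z+w)\le u(z)+wu'(z)+\tfrac12g(z)w^2+\tfrac13|w|^3I(|w|\le8).\tag{4}$$

Let $F(x,t)=\sqrt t\,u(x/\sqrt t)$, with $F(x,0)=|x|$. The quantity $-\partial_tF=g(x/\sqrt t)/(2\sqrt t)$ decreases in $t$, so
$$F(x,k)-F(x,k-1)\le-\frac{g(x/\sqrt k)}{2\sqrt k}.$$
Apply (4) with $z=x/\sqrt k$ and $w=\xi/\sqrt k$, and take expectations. The terms in $g$ cancel, leaving
$$\mathbb EF(x+\xi,k)-F(x,k-1)\le\frac1{3k}\mathbb E[|\xi|^3;|\xi|\le8\sqrt k].$$
Now sum up to $\tau$. Using $\mathbb P(\tau\ge k)\le a/\sqrt k$ and $\sum_{k\ge y}k^{-3/2}\le3/\sqrt y$ for $y>0$, we obtain
$$\mathbb E|S_\tau|-\nu\,\mathbb E\sqrt\tau\le\mathbb EF(S_\tau,\tau)\le\frac a3\,\mathbb E\Big[|\xi|^3\sum_{k\ge\xi^2/64}k^{-3/2}\Big]\le8a .$$

For the second assertion, fix $k$. Write $\xi=\xi'+\xi''$, where the two terms are the centered versions of $\xi I(|\xi|\le\sqrt k)$ and $\xi I(|\xi|>\sqrt k)$. Let $S_k'$ and $S_k''$ be the corresponding sums. Then $\mathbb E|S_k''|\le2k\,\mathbb E[|\xi|;|\xi|>\sqrt k]$.

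If $\operatorname{Var}\xi'\le2/\pi$, then $\mathbb E|S_k'|\le\sqrt{2k/\pi}$. Otherwise we use the mean central limit theorem (Goldstein 2010): the Wasserstein-1 distance from $S_k'$ to the centered normal law with the same variance is at most $\mathbb E|\xi'|^3/\operatorname{Var}\xi'$. Since $\operatorname{Var}\xi'\le1$, both cases give
$$\mathbb E|S_k|\le\sqrt{2k/\pi}+C\,\mathbb E[|\xi|^3;\xi^2\le k]+2k\,\mathbb E[|\xi|;\xi^2>k].$$
Average over $k=\tau$, using $\mathbb P(\tau\ge y^2)\le a/y$ and $\mathbb E[\tau;\tau<y^2]\le2ay$ for $y>0$. ∎

**Proof of Lemma 1.** Choose $v_0$ with $A_n(v_0)\ge a_n/2$. Since $H_n$ is nonincreasing, $A_n\ge a_n/4$ on $[v_0-1,v_0]$. For any $L>0$, the function $\mu(v)=\inf_{[v,v+L]}A_n$ is at most $2\ell_n/L$. Hence
$$\frac{a_n}4-\frac{2\ell_n}L\le\int(A_n-\mu)=o(\ell_n).$$
As $L$ is arbitrary, $a_n=o(\ell_n)$, and so $b=o(n)$.

Since $a_n\ge1$ and $\ell_n\le\sqrt n$, we have $b\ge\ell_n$. Next, $H_n(b)\le a_n/\sqrt b\le r_n\sqrt{a_n/\ell_n}$, and $a_n\log(n/b)\le a_n\log(\ell_n/a_n)=o(\ell_n)$. Finally, $r_n\le\sqrt{b/n}+H_n(b)$ gives $r_n\to0$. ∎

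### A.2 Proofs of Results in Section 4.2

**Proof of Lemma 2.** For $\theta=0$, the process $e^{-y/2}W_{e^y}$ is an Ornstein–Uhlenbeck process with generator $f\mapsto(f''-zf')/2$. Its semigroup $K_y$, killed at $\pm\nu$, is self-adjoint for the standard Gaussian measure on $(-\nu,\nu)$. By (2), Itô's formula and $\psi(\pm\nu)=0$, we have $K_y\psi=e^{-y/2}\psi$. Therefore
$$\mathbb P_0(\sigma>e^y)=\frac{\langle\psi,K_y1\rangle}{\langle\psi,1\rangle}=e^{-y/2}.$$
As $\theta\to0$, the path laws on $[1,e^\Lambda]$ converge in total variation. This gives the uniform statement.

Symmetry gives $p(0)=1/2$. By the Cameron–Martin formula and $\mathbb E_0(W_{\sigma_\Lambda}-Z)=0$,
$$p'(0)=\tfrac12\mathbb E_0[\operatorname{sgn}(W_{\sigma_\Lambda})(W_{\sigma_\Lambda}-Z)]\ge\frac\nu2\big(\mathbb E_0[\sqrt\sigma;\sigma\le e^\Lambda]-1\big)=\frac\nu2\Big(\frac\Lambda2-1\Big).\qquad∎$$

**Proof of Proposition 2.** If $A_n(v+L)>2\mu(v)$, then $\mu(v)\le A_n(v+L)-\mu(v)$. The set where $\mu(v)>0$ and $e^{v+L}>b$ has length at most $\log(n/b)$. By Assumption 1 and Lemma 1,
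$$\int_{\rm not\ usable}\mu\le\int[A_n(v+L)-\mu(v)]\,dv+a_n\log(n/b)=o(\ell_n).$$
Combining this with (3) and $L\sum_j\mu(v_j)\le\int A_n$ gives
$$\sum_j\mu(v_j)\sim2\ell_n/L.\tag{5}$$

Put $h_j=H_n(e^{v_j})$. Since $\mu(v_j)\le e^{v_j/2}h_j$, we have $\pi_j\le\delta h_j/(1+3\delta)$. Usability gives
$$h_{j+1}\le H_n(e^{v_j+L})\le2e^{-L/2}h_j\le h_j/2.$$
In particular, $\sum_{j\ge1}\pi_j\le2\delta$.

To check the tail bound, fix an integer $k\ge1$, and let $j$ be the first index with $e^{v_j+L}>k$. If there is none, $\mathbb P(\tau>k)=0$. Tests before the $j$th have ended by step $k$. Tests after it have total probability at most $2\delta H_n(k)/(1+3\delta)$.

All rescaled drifts satisfy $|\theta|\sqrt{x_i}\le|\theta|\sqrt b\to0$. By Lemma 2, uniformly in $k$, test $j$ contributes at most
$$\frac{1+o(1)}{1+3\delta}\,\frac{\mu(v_j)}{\sqrt{k\vee x_j}}\le\frac{1+o(1)}{1+3\delta}H_n(k),$$
because $\log(k\vee x_j)\in[v_j,v_j+L]$. The contributions sum to at most $H_n(k)$ for large $n$. The output law is continuous, so the pair belongs to $\mathcal M_n$.

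Finally,
$$Q(0)=\tfrac12+\pi_0\eta+\sum_{j\ge1}\pi_j\big[p(\theta\sqrt{x_j})-\tfrac12\big].$$
Differentiability of $p$ at zero and (5) give the stated expansion, with
$$c_L=\frac{2p'(0)}{L(1+3\delta)}\ge\frac\nu2\cdot\frac{L-\sqrt L-2}{L(1+3\delta)}.\qquad∎$$

### A.3 Proofs of Results in Section 4.3

**Proof of Lemma 3.** Let $\varphi$ have mean zero and variance one under $P$, and let $S_k=\sum_{j\le k}\varphi(X(j))$. The event $\{Y'\le t\}$ belongs to $\mathcal F_{\tau'}$. By optional stopping,
$$\mathbb E[IF_t(X)\varphi(X)]=\mathbb E[S_b;Y'\le t]=\mathbb E[S_{\tau'};Y'\le t]\le\tfrac12\mathbb E|S_{\tau'}|.\tag{6}$$
We have $\mathbb E\sqrt{\tau'}\le\ell_n$ and $\sqrt k\,\mathbb P(\tau'\ge k)\le a_n$. Since $IF_t$ is centered, taking the supremum over $\varphi$ and applying Proposition 1 gives both bounds on $\|IF_t\|_2$.

The process $S_k^2/\sqrt k-\sum_{j\le k}j^{-1/2}$ is a supermartingale, so $\mathbb E[S_{\tau'}^2/\sqrt{\tau'}]\le2\ell_n$. By Cauchy–Schwarz,
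$$\big(\mathbb E[S_{\tau'};t'<Y'\le t]\big)^2\le2\ell_n\cdot\ell_n\lambda(t',t].$$
Together with the equalities in (6), this proves the increment bound.

The event $\{Y'\le t,\tau'<k\}$ is independent of $X(k)$, and so is $\{\tau'\ge k\}$. The $k$th summand of $IF_t$ is therefore at most $\mathbb P(\tau'\ge k)$ in absolute value. Hence $|IF_t|\le\mathbb E\tau'\le\sqrt b\,\ell_n$. ∎

**Proof of Lemma 4.** Give each run an independent cutoff $K\in\{1,\ldots,b\}$ with $\mathbb P(K\ge k)=k^{-1/2}$ for $k\le b$. Put
$$D=\tau\wedge K,\qquad w=\sqrt\tau\,I(\tau\le K),\qquad\zeta(t)=w\,I(Y\le t).$$
Then $\mathbb E\zeta=Q^b$, $\mathbb ED\le2\ell_n$, $w^2\le b$ and $\mathbb E[w^2;Y\in I]=\ell_n\lambda(I)$.

Feed an infinite i.i.d. stream through consecutive runs, and let $M\ge8$ be the number that end within its first $N$ values. The records of the runs, each consisting of $\omega$, $K$ and the values read, are i.i.d. Permuting the first $k$ records preserves their law and the event $\{M=k\}$. On that event it only permutes the first $N$ values of the stream.

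Let $\mathcal S$ be the $\sigma$-field of symmetric functions of those $N$ values, and put $\Sigma_k=\sum_{r\le k}(\zeta_r-Q^b)$. The symmetry just described gives
$$\mathbb E[\Sigma_M/M\mid\mathcal S]=\mathbb E[\zeta_1-Q^b\mid\mathcal S]=U_N^b-Q^b.\tag{7}$$
Applied to four distinct runs, it also gives
$$(\mathbb ED)^4=\mathbb E\left[\frac{\sum_{\text{distinct }i,j,k,l\le M}D_iD_jD_kD_l}{M(M-1)(M-2)(M-3)}\right]\ge(N/2)^4\,\mathbb EM^{-4}.$$
Indeed, $\sum_{r\le M}D_r>N-b$ and $D_r\le b$, so the numerator is at least $(N-4b)^4$. Thus $\|1/M\|_4\le4\ell_n/N$.

Let $k_*=\lceil N/\ell_n\rceil$, which is at most $2N/\ell_n$ by Lemma 1. On a grid cell $I_j$, symmetrize the sum and order the runs by their outputs. The Lévy and Khinchine inequalities give
$$\mathbb E\sup_{t\in I_j}|\Sigma_{k_*}(t)-\Sigma_{k_*}(t_{j-1})|^4\le C\,\mathbb E\Big(\sum_{r\le k_*}w_r^2I(Y_r\in I_j)\Big)^2\le C\Big(\frac{N^2}{J^2}+\frac{bN}J\Big).$$
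Summing over cells and using $bJ\le N$ yields $\big\|\|\Sigma_{k_*}\|_*\big\|_4\le CJ^{-1/4}\sqrt N$. Finally,
$$\frac{\|\Sigma_M\|_*}M\le\frac1M\max_{k\le k_*}\|\Sigma_k\|_*+\sup_{k\ge k_*}\frac{\|\Sigma_k\|_*}k .$$
Here $\|\Sigma_k\|_*$ is a submartingale and $\|\Sigma_k\|_*/k$ is a reverse submartingale. By the Doob and Hölder inequalities, the right side has $L^2$ norm at most $CJ^{-1/4}\ell_n/\sqrt N$. Apply Jensen's inequality to (7). ∎

**Proof of Proposition 3.** It suffices to consider an arbitrary sequence of members of $\mathcal M_n$.

*Truncation.* Both $\mathbb E\|U-U_n^b\|$ and $\|Q-Q^b\|$ are at most $H_n(b)=o(r_n)$. Lemma 4 with $J=1$ then shows that $\|U-Q\|\to0$ in probability.

We may represent $\hat Q-U$ as $R^{-1/2}\beta_R\circ U$, where $\beta_R$ is a uniform empirical process independent of the data. Its asymptotic equicontinuity gives, in supremum norm,
$$\hat Q-Q=(U_n^b-Q^b)+R^{-1/2}\beta_R\circ Q+o_p(s_n).\tag{8}$$
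The middle term is absent if $R=\infty$.

*Linearization.* By the Hoeffding decomposition,
$$\operatorname{Var}U_N^b(t)=\sum_{k=1}^bd_k(t)\Big/\binom Nk,$$
where $d_k(t)\ge0$ does not depend on $N\ge b$. The linear component is $N^{-1}\sum_{i\le N}IF_t(X_i)$, where the $X_i$ are the observations.

Take $N=8b\le n$. For $k\ge2$ we have $\binom Nk/\binom nk\le(N/n)^2$. Lemma 4 with $J=1$ therefore gives, uniformly in $t$,
$$\mathbb E\Big[U_n^b(t)-Q^b(t)-\frac1n\sum_{i\le n}IF_t(X_i)\Big]^2\le\frac{N^2}{n^2}\operatorname{Var}U_N^b(t)\le C\frac bn\,r_n^2=o(r_n^2).$$

*Finite-dimensional limits.* Consider a fixed number of points, which may depend on $n$. At these points, $(\hat Q-Q)/s_n$ is a sum of independent centered vectors plus $o_p(1)$. By Lemma 3, the summands have coordinates of size $O(\sqrt{b/n}+R^{-1/2})=o(1)$. Each coordinate of the sum has variance at most
$$\frac{(\nu/2+o(1))^2r_n^2+1/(4R)}{s_n^2}=1+o(1).$$
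By the Lindeberg theorem, every subsequence has a further subsequence with a centered Gaussian limit whose variances are at most one. This proves the first bound.

*The supremum.* Fix $J$, and choose a grid whose cells have mass at most $2/J$ under the sum of $\lambda$ and the law of $Y$. By (8), Lemma 4 and the equicontinuity of $\beta_R$,
$$\lim_{J\to\infty}\limsup_n\mathbb P(\|\hat Q-Q\|_*>\varepsilon s_n)=0\qquad(\varepsilon>0).\tag{9}$$
By Lemma 3, every subsequential Gaussian limit $(\Gamma_j)_{0\le j<J}$ on this grid satisfies
$$\operatorname{Var}\Gamma_j\le1,\qquad\mathbb E(\Gamma_i-\Gamma_j)^2\le C|i-j|/J.$$

For $x\ge1$, divide the indices into at most $\lceil x^2\rceil$ groups, within each of which $j/J$ varies by at most $x^{-2}$. The Sudakov–Fernique comparison with Brownian motion bounds the expected maximum in each group by $C/x$. Borell's inequality states that a centered Gaussian vector with variances at most one exceeds its expected maximum by $y\ge0$ with probability at most $e^{-y^2/2}$. Apply it to $\pm\Gamma$ in each group, and enlarge $C$ to cover bounded $x$. This gives
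$$\mathbb P\big(\max_j|\Gamma_j|\ge x\big)\le Cx^2e^{-x^2/2}$$
with $C$ independent of $J$. Use this bound at $x-\varepsilon$ together with (9), then let $J\to\infty$ and $\varepsilon\to0$.

In the setting of Theorem 2, use the last assertion of Lemma 3 in the variance bound. ∎

### A.4 Proofs of Results in Section 3

**Proof of Theorem 1.** Proposition 3 gives the upper bound for intervals. For bands, take $C\ge2$ and let $x_\alpha>1$ be the largest solution of $Cx^2e^{-x^2/2}=\alpha$. Then $\limsup w_n^{\rm band}/s_n\le x_\alpha$. Both $x_\alpha^2$ and $z_{1-\alpha/2}^2$ equal $2\log(1/\alpha)+O(\log\log(1/\alpha))$ as $\alpha\to0$. Hence $\epsilon(\alpha)=x_\alpha-z_{1-\alpha/2}\to0$.

For the lower bound, fix $L$ and use Proposition 2 with
$$\theta=h_1/\sqrt n,\qquad\eta=h_2/(2\sqrt R),\qquad h\in\mathbb R^2.$$
Reveal to the procedure the whole model except $\eta$, together with the $R$ internal coin tosses. It can now reproduce any adaptive sequence of runs by itself. It is therefore a randomized estimator based on $n$ observations from $N(\theta,1)$ and $R$ independent Bernoulli$(1/2+\eta)$ observations. This experiment is locally asymptotically normal in $h$, with identity information matrix. For $R=\infty$, set $\eta=0$ and omit $h_2$.

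Put $s_n'=(c_L^2r_n^2+\pi_0^2/(4R))^{1/2}$. By Proposition 2, every subsequence has a further subsequence on which
$$(Q_h(0)-\tfrac12)/s_n'\to\langle e,h\rangle\quad\text{for all }h,$$
for some unit vector $e$. The local asymptotic minimax theorem (van der Vaart and Wellner 1996, Theorem 3.11.5) then states that every estimator sequence and every $w>0$ satisfy
$$\sup_{I\ \rm finite}\ \liminf_n\ \max_{h\in I}\ \mathbb P_h\big(|\tilde Q(0)-Q_h(0)|>ws_n'\big)\ge2(1-\Phi(w)).$$
The right side exceeds $\alpha$ when $w<z_{1-\alpha/2}$. For each finite $I$, the corresponding pairs eventually belong to $\mathcal M_n$. Thus $\liminf w_n^{\rm int}/s_n'\ge z_{1-\alpha/2}$.

Finally, $s_n'/s_n\ge\min\{2c_L/\nu,\,1-2\delta\}$. Let $L\to\infty$, and note that $w_n^{\rm band}\ge w_n^{\rm int}$. ∎

**Proof of Theorem 2.** The upper bounds follow from Proposition 3 as before. For the lower bound, change the test in Section 4.2 by taking $Z=0$ and drawing $\sigma$ internally with $\mathbb P(\sigma>t)=t^{-1/2}$ for $t\ge1$. The run length now depends only on $\omega$, and
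$$p'(0)=\frac{\mathbb E\sqrt{\sigma_\Lambda-1}}{\sqrt{2\pi}}\ge\frac12\sqrt{\frac2\pi}\Big(\frac\Lambda2-1\Big).$$
So Lemma 2 holds with $\sqrt{2/\pi}$ in place of $\nu$. Proposition 2 and the lower bound in Theorem 1 use the distribution of the test only through that lemma. ∎

**Proof of Corollary 1.** Draw data indices with replacement and list them in order of first appearance. The list is a uniform permutation, independent of the first step $\varrho$ at which an index repeats. With the same $\omega$, the two kinds of run agree whenever the shuffled run stops before $\varrho$.

Unconditionally, the permuted data are i.i.d. from $P$, and $\mathbb P(\varrho\le k)\le\min\{1,k^2/n\}$. The two conditional output distribution functions therefore have expected supremum distance at most $\mathbb E\min\{1,\bar\tau_n^2/n\}=o(s_n)$. Hence (8), and with it Proposition 3, holds for the with-replacement estimator. ∎

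**Proof of Theorem 3.** Apply (6) with $b=T$, followed by Proposition 1.

For sharpness, use the test of Section 4.2 at scale $x=1$ with $\theta=0$. Absorb $\omega$ into additional input coordinates, which can be coded measurably with the Gaussian coordinate as one real input. This gives a model of the form in Section 2.1 with $T=\lceil e^\Lambda\rceil$. Taking $\varphi$ to be the Gaussian coordinate in (6), we obtain
$$\sqrt{\operatorname{Var}\mathbb G(0)}\ge p'(0)\ge\frac\nu2\Big(\frac\Lambda2-1\Big).$$
On the other hand, Lemma 2 gives $\mathbb E\sqrt\tau\le\Lambda/2+2$ and $\max_k\sqrt k\,\mathbb P(\tau\ge k)\le\sqrt2$. Let $\Lambda\to\infty$. ∎
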